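# Order of Convergence of Threshold Grids for Stochastic Control with Several Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds what any choice of grid can achieve in the risk-threshold dynamic program of Chow and Pavone. We consider finite Markov decision processes with deterministic policies, stage costs in $[0,1]$ and a fixed horizon $N\ge6$. There are $b$ expectation constraints, and $a$ nested constraints built from law-invariant coherent risk measures other than the expectation. The grid has $M$ threshold vectors per stage and state, and may be tailored to the instance and its initial threshold. The error counts both excess cost and constraint violation, in the worst case over instances. A uniform grid guarantees error $O(M^{-1/(a+b)})$. For $a=0$, we prove that the best possible error is $M^{-5/2-2^{-\Theta(b)}}$, and that it is at most $M^{-5/2}$ times a polynomial in $b$ and $\log M$. For $a\ge1$ it is $\Theta(M^{-1/a})$ for every fixed $b$. The upper bounds show that good grids exist; they do not give an efficient way to find them.

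## I. Introduction

Many control problems ask for the least expected cost subject to bounds on several other costs. Over deterministic policies, they can be solved by adding the remaining thresholds to the state. This was done for expectations by Chen and Feinberg [3], and for dynamic, time-consistent risk measures [4] by Chow and Pavone [2]. Since thresholds are continuous, they must be discretized. In [1], Chow and Pavone study a uniform grid for one constraint and state an error bound linear in the step size. They leave variable-resolution and randomly sampled grids for future work.

The objective here is to find how much such grids can gain, for any number of constraints. McMahan gave polynomial-time approximation schemes for one constraint [5] and, allowing a small violation, for a fixed number of constraints [6]. The latter rounds each budget separately, so its grid is exponential in the number of constraints. Grid size is also a measure of policy memory, which is known to be unbounded for deterministic policies with several objectives [7], [8]. For expectations, the question is one of sparse integer representation. If all histories were equally likely, the exchange argument of Eisenbrand and Shmonin [9] would give a logarithmic grid size; see also [10]. Unequal probabilities prevent that exchange, and standard linear programming rounding then gives only first-order convergence (Proposition III.3).

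Let $e_N(M)$ be the worst-case error, in cost and in every constraint, of the best grid with $M$ points per stage and state. Stage costs lie in $[0,1]$, the number of states is unrestricted, and the grid may depend on the instance and its initial threshold. The contribution is threefold.

First, for $b\ge1$ expectation constraints and $M\ge2$, Theorem III.9 gives
$$e_N(M)\le N^2(Cb\log M)^C M^{-5/2},\qquad e_N(M)\le C_bN^2M^{-5/2-27^{-b-2}}.$$
Thus about $\epsilon^{-2/5}$ points suffice for error $\epsilon$, and the number of constraints enters only polynomially.

Second, for $N\ge3$, Theorem IV.1 gives
$$e_N(M)\ge c_bN\,M^{-5/2-3\cdot 2^{-b/2}}.$$
So $5/2$ is the best order valid for all $b$, and the gain over $5/2$ is exponentially small in $b$. To our knowledge, this limiting order was not known.

Third, suppose $a\ge1$ of the constraints use law-invariant coherent measures other than the expectation. For fixed $b$, $N\ge6$ and $M\ge N^{2a}$, Theorem IV.2 gives $e_N(M)=\Theta(N^2M^{-1/a})$. Only risk-averse constraints force exponential growth of the grid.

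The upper bound combines the flatness theorem [11] with a rank argument from the theory of Sperner capacity [12], [13]. The main example nests copies of a gadget modeled on Bosznay's parabola construction of non-averaging sets [14], [15].

Section II gives the background. Section III proves the upper bounds, Section IV constructs the examples, and Section V concludes.

## II. Preliminaries

### A. Notations

Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the sup norm. The distance from a real number $t$ to the nearest integer is $\|t\|_{\mathbb T}$. Logarithms are in base 2. Constants $C$ are absolute, while $C_b,c_b>0$ depend only on $b$.

### B. Markov Decision Processes

We consider a Markov decision process (MDP) with finitely many states and controls, transition law $Q(\cdot|x,u)$, initial state $x_0$ and horizon $N$. Policies are deterministic and may depend on the history. Histories and successors of probability zero are ignored.

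The *tail* of a policy after a history is the policy it follows from there on. A policy has *width* at most $M$ if, for each stage $k$ and state $x$, it uses at most $M$ different tails after the stage-$k$ histories ending in $x$.

### C. Stochastic optimal control with dynamic risk constraints

A *risk measure* here is a map $\rho:L^\infty[0,1]\to\mathbb R$ that is monotone, convex, positively homogeneous, translation invariant and law invariant. It is *risk-averse* if it is not the expectation. The mean-semideviation used in [1] is an example.

Fix risk measures $\rho^1,\dots,\rho^{a+b}$. The first $a$ are risk-averse and the other $b$ are the expectation. Let $c,d^1,\dots,d^{a+b}$ be stage costs with values in $[0,1]$. If a policy applies $u$ after a history $h$ ending in $x$, its $l$th risk-to-go is
$$R^l(h)=d^l(x,u)+\rho^l\big(R^l(h,u,x')\big),\qquad x'\sim Q(\cdot|x,u),$$
with $R^l=0$ at stage $N$. Write $R^\pi$ for the vector of risks at stage 0, and $J^\pi$ for the expected total of $c$. The problem is
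$$V(r)=\min\{J^\pi:R^\pi\le r\}.$$
Throughout, $D=b+1$ is the number of expectation criteria, including the objective.

### D. Representation and flatness theorems

**Theorem II.1** ([16], [17]). *Every risk measure has the form $\rho(Z)=\sup_{\varphi\in\Phi}\int_0^1\varphi(t)F_Z^{-1}(t)\,dt$, where $F_Z^{-1}$ is the quantile function and $\Phi$ is a set of nondecreasing probability densities on $[0,1]$.*

**Lemma II.2.** *If $\rho$ is risk-averse, there is a constant $K_\rho>0$ such that $\mathbb E|Z-\rho(Z)|\le K_\rho(\rho(Z)-\mathbb EZ)$ for all bounded $Z$.*

*Proof.* Some $\varphi\in\Phi$ is not almost everywhere constant. The concave function $\psi(s)=\int_{1-s}^1\varphi$ satisfies $\psi(s)-s\ge\kappa\min(s,1-s)$, where $\kappa=2\psi(1/2)-1>0$. For a median $\mu$ of $Z$,
$$\rho(Z)-\mathbb EZ\ge\int\big[\psi(\mathbb P(Z>t))-\mathbb P(Z>t)\big]dt\ge\kappa\,\mathbb E|Z-\mu|\ge\tfrac\kappa2\,\mathbb E|Z-\mathbb EZ|.$$
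Take $K_\rho=1+2/\kappa$. ∎

**Theorem II.3** (Flatness [11]). *There is an absolute constant $c_0$ with the following property. Let $W\subseteq\mathbb R^E$ be a nonzero subspace spanned by integer vectors, and let $B$ be a convex body in $W$ containing no integer point. Then for some $w\in\mathbb Z^E\setminus W^\perp$, the function $\langle w,\cdot\rangle$ varies by at most $c_0E^2$ on $B$.*

This is the usual statement for the lattice $W\cap\mathbb Z^E$, whose dual is the orthogonal projection of $\mathbb Z^E$ onto $W$.

## III. Discretization of the risk thresholds on arbitrary grids

### A. Dynamic programming on a grid

An *$M$-point grid* consists of sets $G_k(x)\subset\mathbb R^{a+b}$ of size at most $M$, for $1\le k<N$. Put $G_N(x)=\{0\}$ and $V_N^G=0$. The discretized recursion of [1] becomes
$$V_k^G(x,r)=\min_{u,r'}\Big\{c(x,u)+\sum_{x'}Q(x'|x,u)V^G_{k+1}(x',r'(x'))\Big\}.$$
The minimum is subject to $r'(x')\in G_{k+1}(x')$ and $d^l(x,u)+\rho^l(r'^l)\le r^l$ for every $l$. An empty minimum is $\infty$.

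Define
$$e_N(M)=\sup\ \inf\big\{\epsilon\ge0:\ V_0^G(x_0,r+\epsilon\mathbf 1)\le V(r)+\epsilon\text{ for some $M$-point grid }G\big\},$$
where the supremum is over all finite MDPs and feasible thresholds $r$. A lower bound on $e_N(M)$ applies to every way of choosing the grid, including adaptive and random ones.

**Remark III.1.** The slack in the threshold is needed because $V$ has jumps. Take one state, $N=1$, and controls with $(c,d)=(1,0),(0,\theta),(0,1)$, where $0<\theta<1$. Rounding $r=\theta$ down to a grid that misses $\theta$ changes the value by 1. Hence the Lipschitz and sup-norm bounds in [1, Lemma III.5, Theorem III.8] fail as stated, and we do not use them. With slack, rounding thresholds up to multiples of $\Delta$ loses at most $N\Delta$. For fixed $N$, a uniform grid therefore has error $O(M^{-1/(a+b)})$.

**Lemma III.2.** *The minimum of $V_0^G(x_0,r)$ over $M$-point grids equals the minimum of $J^\pi$ over policies of width at most $M$ with $R^\pi\le r$.*

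*Proof.* Following the minimizers of the recursion gives a policy whose tail depends only on the stage, the state and the current grid point. By backward induction and monotonicity, its cost is $V_0^G(x_0,r)$ and its risk is at most $r$.

Conversely, given a policy, let $G_k(x)$ consist of the risk vectors of its tails at $(k,x)$. Backward induction shows that $V_k^G$, evaluated at the risk vector of a tail, is at most the cost of that tail. ∎

Our upper bounds use *backward merging*. Start from an optimal policy. For $k=N-1,\dots,1$ and each state $x$, keep at most $M$ of the tails in use at $(k,x)$, and give each history there one of these tails. This creates no new tail at a later stage, so the final width is at most $M$.

Let $p_h$ be the probability of a stage-$k$ history $h$, and let $y_h\in[0,N]^D$ list the expectation criteria of its tail. A merging step changes the expectation criteria of the whole policy by the change in $\sum_hp_hy_h$.

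The following baseline is a standard Shapley–Folkman argument.

**Proposition III.3.** *We have $e_N(M)\le N^2(6M^{-1/a}+3D/M)$, where the first term is omitted if $a=0$.*

*Proof.* Since $e_N(M)\le N$, assume $M\ge3D$. Fix $(k,x)$, reached with probability $P$. Leave unchanged the histories with $p_h>3P/M$; there are fewer than $M/3$. Group the others by their risk-averse coordinates, using at most $M/3$ cubes of side at most $6NM^{-1/a}$. If $a=0$, use one group.

Redistribute their probability over their tails, preserving each group's mass and $\sum p_hy_h$. A basic solution of these equations uses at most $M/3+D$ tails. Next assign each history fractionally to the surviving tails of its group, again preserving $\sum p_hy_h$. A basic solution splits at most $D$ histories. Round these arbitrarily.

At most $M$ tails remain, and the expectation criteria change by at most $3DPN/M$. Each risk-averse coordinate changes by at most $6NM^{-1/a}$ at every stage-$k$ history. By monotonicity and translation invariance, the same bound holds at stage 0. Sum the first error over states, and both errors over stages. ∎

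### B. Error bound analysis for expectation constraints

An *item* is a pair $(p_i,y_i)\in[1,2]\times[0,1]^D$. For an array $z=(z_{ij})_{i\ne j}$, put
$$F(z)=\sum_{i\ne j}z_{ij}\,p_i(y_j-y_i).$$
The term $p_i(y_j-y_i)$ is the effect of the *move* that gives item $i$ the vector of item $j$.

Fix an absolute constant $C_0\ge 8c_0+16$. For an integer $m$, set
$$g=\lceil C_0D\log m\rceil,\qquad \tau=\frac{m}{2g^2},\qquad \delta=\frac{g^7}{m}.$$

An *$\epsilon$-relation* is a nonnegative integer array $z$ involving at most $g$ items, whose *length* $\ell=\sum z_{ij}$ lies in $[1,m]$ and which satisfies $\|F(z)\|\le\epsilon\ell$. A relation may move an item many times, so a policy cannot carry it out directly. Lemma III.8 will remove this difficulty.

> **Assumptions for Lemmas III.5 and III.6.** We have $m\ge g^8$ and $m^{-3}\le\epsilon\le m^{-2}$. The set $I$ has at most $m$ items and contains no $\epsilon$-relation.

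In particular $\delta\le1/16$. We write $X\lesssim Y$ if $X\le g^CY$ for an absolute constant $C$.

The first lemma turns information about small subsets into information about a large one.

**Lemma III.4.** *Let $|I|\ge g$. Suppose every $g$-element subset of $I$ lies in one of at most $2^g$ given subsets of $I$. Then one of the given subsets has at least $|I|/2$ elements.*

*Proof.* A subset with $\mu|I|$ elements contains at most a fraction $\mu^g$ of the $g$-element subsets. ∎

Next we show that the absence of relations forces arithmetic structure. Let $v(I)$ be the volume of $\operatorname{conv}\{y_i:i\in I\}+[0,\epsilon]^D$.

**Lemma III.5.** *If $|I|\ge g$, there are $\beta\in[1/4,\delta/\epsilon]$ and $I''\subseteq I'\subseteq I$ such that:*

1. *$|I'|\ge|I|/2$, and $\|\beta p_i\|_{\mathbb T}\le2\delta$ for all $i\in I'$;*
2. *$|I''|\ge|I|/(20\beta)$, and $v(I'')\le12D\delta\,v(I)$.*

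*Proof.* Fix $g$ items and consider arrays on them. The array $z^0_{ij}=\tau/p_i$ has $F(z^0)=0$. Let
$$B=\{z:\|z\|_1\le\tau/4,\ \|F(z)\|\le\epsilon\tau/4\}.$$
An integer point of $z^0+B$ would have entries in $[\tau/4,2\tau]$ and would be an $\epsilon$-relation. So there is none. Theorem II.3 and linear programming duality give a nonzero integer array $w$ with
$$\frac\tau4\min_{\theta\in\mathbb R^D}\big(\|w-F^{\mathsf T}\theta\|+\epsilon\|\theta\|_1\big)=\max_{z\in B}\langle w,z\rangle\le c_0g^4.$$
Round a minimizer $\theta$ toward zero to $m^{-1}\mathbb Z^D$. This changes $F^{\mathsf T}\theta$ by at most $2D/m$. With $w_{ii}=0$, we obtain
$$|w_{ij}-p_i\langle\theta,y_j-y_i\rangle|\le\delta,\qquad \|\theta\|_1\le\delta/\epsilon.$$

Let $s$ and $t$ minimize and maximize $\langle\theta,y_i\rangle$ among the $g$ items, and put $\beta=\langle\theta,y_t-y_s\rangle\le\delta/\epsilon$. Since $w\neq0$, we have $2\beta+\delta\ge1$, so $\beta\ge1/4$. Comparison with the integers $w_{it}-w_{is}$ and $w_{si}$ shows that each of the $g$ items satisfies
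$$\|\beta p_i\|_{\mathbb T}\le2\delta,\qquad \|p_s\langle\theta,y_i-y_s\rangle\|_{\mathbb T}\le\delta,\qquad 0\le p_s\langle\theta,y_i-y_s\rangle\le2\beta.\tag{1}$$

These conditions depend only on $(\theta,s,t)$, for which there are at most $(3m^4)^Dm^2\le2^g$ choices. By Lemma III.4, one choice satisfies (1) on a set $I'$ with $|I'|\ge|I|/2$. This proves part 1.

The integer nearest to $p_s\langle\theta,y_i-y_s\rangle$ takes at most $10\beta$ values on $I'$. Let $I''$ be a largest class with a common value. The function $\langle\theta,\cdot\rangle$ varies by at most $3\delta$ on the body defining $v(I'')$, and by at least $1/4$ on the body defining $v(I)$.

A slab of relative width $\lambda$ contains at most a fraction $D\lambda$ of a convex body in $\mathbb R^D$. Indeed, coning any section to the two extreme points shows that the volume is at least the section's area times the width, divided by $D$. Part 2 follows. ∎

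The structure in part 1 can in turn be used to build relations. The exponent $5/2$ comes from the first case of the next proof.

**Lemma III.6.** *Suppose $1/4\le\beta\le\delta/\epsilon$ and $\|\beta p_i\|_{\mathbb T}\le2\delta$ for all $i\in I$. Then*
$$|I|\,\epsilon\lesssim m^{-3/2}\min(\beta,m)^{-1/2}.$$

*Proof.* Write $\beta p_i=k_i(1+q_i)$, where $k_i$ is the nearest integer. Then $\beta/2\le k_i\le3\beta$ and $|q_i|\le4\delta/\beta$. For any $0<\omega\le8\delta/\beta$, there is a set $J\subseteq I$ whose $q_i$ lie in an interval of length $\omega$, with
$$|J|\ge\frac{|I|\,\omega\beta}{16\delta}.\tag{2}$$

*Case 1: $\beta\le m/g^2$.* Take $\omega=\epsilon m/(g^2\beta)$. By (2), $|J|\gtrsim|I|\epsilon m^2$. It suffices to prove $|J|\lesssim\sqrt{m/\beta}$, and we may assume $|J|\ge2$.

For distinct $i,j\in J$, consider the *block* $z_{ij}=k_j$, $z_{ji}=k_i$. Its length is $\ell_{ij}=k_i+k_j\le6\beta$, and its image under $F$ is
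$$u_{ij}=\frac{k_ik_j}{\beta}(q_i-q_j)(y_j-y_i).$$
Here $k_ik_j/\beta\le2\ell_{ij}$ and $\|u_{ij}\|\le9\epsilon m/g^2$.

We claim that whenever $\|\lambda\|_1\le1$, some pair satisfies
$$\langle\lambda,u_{ij}/\ell_{ij}\rangle\le\frac{2\omega}{(|J|-1)^2}.$$
This is clear unless all these inner products are positive. In that case $f_i=\langle\lambda,y_i\rangle$ is strictly decreasing in $q_i$, and its range has length at most 1. Summing over consecutive pairs, Cauchy–Schwarz gives $\sum\sqrt{|\Delta q||\Delta f|}\le\sqrt\omega$. The smallest term proves the claim.

By the minimax theorem, some convex combination of the vectors $u_{ij}/\ell_{ij}$ has norm at most $2\omega/(|J|-1)^2$. By Carathéodory's theorem, we may assume it has at most $D+1$ nonzero coefficients $\mu_{ij}$. Take $\lfloor m\mu_{ij}/\ell_{ij}\rfloor$ copies of each block. The resulting array $z$ involves at most $2D+2\le g$ items and has length in $[m/2,m]$. Moreover,
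$$\|F(z)\|\le\frac{2m\omega}{(|J|-1)^2}+\frac{9(D+1)\epsilon m}{g^2}\le\frac{2m\omega}{(|J|-1)^2}+\frac{\epsilon m}4.$$
Since $z$ is not an $\epsilon$-relation, $(|J|-1)^2<8\omega/\epsilon\le8m/\beta$, as required.

*Case 2: $\beta>m/g^2$.* Take $\omega=\epsilon/3$. By (2), $|J|\gtrsim|I|\epsilon\beta m$. It suffices to prove $|J|\lesssim\beta/m$, which gives $|I|\epsilon\lesssim m^{-2}$. We may assume $|J|\ge g$.

There is a number $\alpha$ with $|p_i-\alpha k_i|\le\epsilon$ on $J$. Call an array *balanced* if $\sum_j(k_iz_{ij}-k_jz_{ji})=0$ for every $i$. For such an array,
$$F(z)=\sum z_{ij}(p_i-\alpha k_i)(y_j-y_i).$$
Thus no balanced nonnegative integer array on at most $g$ items of $J$ has length in $[1,m]$. In particular, the $k_i$ are distinct on $J$.

Fix $g$ items of $J$, one of them labeled 1, and let $W$ be the space of real balanced arrays on them. Its orthogonal complement consists of the arrays $(k_i(f_j-f_i))$ with $f\in\mathbb R^g$. The point $z^0_{ij}=\tau\beta/(2k_i)$ lies in $W$ and has entries in $[\tau/6,\tau]$. The Euclidean ball in $W$ of radius $\tau/8$ around it therefore contains no integer point. Theorem II.3 gives an integer array $w\notin W^\perp$ and a vector $f$ with
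$$|w_{ij}-k_i(f_j-f_i)|\le\delta.$$

Put $w_{ii}=0$ and $A_{ij}=w_{ij}-w_{i1}$, so that $|A_{ij}-k_i(f_j-f_1)|\le2\delta$. If $A_{ij}/k_i$ were independent of $i$ for every $j$, then $w_{ij}=A_{ij}-A_{ii}$ would define an element of $W^\perp$. Hence, for some $j$, the integer vectors
$$\zeta_i=\big(k_i,\ A_{ij}-k_i\lfloor f_j-f_1\rfloor\big)\in[0,3m^3]^2$$
span the plane. Their pairwise determinants are at most $12\beta\delta$ in absolute value.

Choose $\zeta_s,\zeta_t$ with the largest absolute determinant. By Cramer's rule, every $\zeta_i$ lies in the parallelogram $[-1,1]\zeta_s+[-1,1]\zeta_t$. It contains at most $9|\det(\zeta_s,\zeta_t)|\le108\beta\delta$ integer points.

There are at most $(3m^3+1)^4\le2^g$ such parallelograms. To each, associate the items of $J$ whose $k_i$ is the first coordinate of one of its integer points. Since the $k_i$ are distinct, each associated set has at most $108\beta\delta$ items. Lemma III.4 gives $|J|\le216\beta\delta\lesssim\beta/m$. ∎

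**Proposition III.7.** *There is an absolute constant $C_1\ge4$ such that every set of $m$ items contains an $\epsilon$-relation in each of these cases:*

1. *$\epsilon=g^{C_1}m^{-5/2}$ and $m\ge g^{2C_1}$;*
2. *$\epsilon=m^{-5/2-\gamma}$, where $\gamma=\frac12\,27^{-D}$ and $m$ is sufficiently large in terms of $D$.*

*Proof.* Suppose a set $I_0$ of $m$ items has no $\epsilon$-relation. Apply Lemma III.6 to the set $I'$ from Lemma III.5. This gives $\epsilon\lesssim m^{-5/2}$, which proves case 1 for large $C_1$.

In case 2, we iterate Lemma III.5, setting $I_{t+1}=I_t''$. Let $\nu_t=\frac32(3^t-1)\gamma$. We show that $|I_t|\ge m^{1-\nu_t}$ for $t\le3D$. Note that $\nu_t<3/4$ in this range, so these sets have at least $g$ items.

Assume the bound for some $t<3D$. For large $m$, Lemma III.6 applied to $I_t'$ gives
$$20\min(\beta,m)\le m^{2\nu_t+3\gamma}\le m^{1/2}.$$
Hence $20\beta\le m^{2\nu_t+3\gamma}$, and $|I_{t+1}|\ge m^{1-3\nu_t-3\gamma}=m^{1-\nu_{t+1}}$.

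After $3D$ rounds,
$$m^{-(5/2+\gamma)D}=\epsilon^D\le v(I_{3D})\le2^D(12D\delta)^{3D}=m^{-3D+o(1)}.$$
This is impossible for large $m$. ∎

The next lemma converts relations into actual reassignments. It takes at most one move from each of many disjoint relations.

**Lemma III.8.** *Let $(p_h)$ be a finite probability vector, let $y_h\in[0,1]^D$, and let $M\ge2$. There is a map $\sigma$ from the index set to itself, taking at most $M$ values, such that*
$$\Big\|\sum_hp_h(y_{\sigma(h)}-y_h)\Big\|\le\min\Big\{(CD\log M)^CM^{-5/2},\ C_DM^{-5/2-27^{-D-1}}\Big\},$$
*where $C_D$ depends only on $D$.*

*Proof.* We prove each bound using the corresponding case of Proposition III.7, whose tolerance we denote by $\epsilon(m)$. The left side never exceeds 1. By enlarging the constants, we may assume that $M$ exceeds a large fixed power of $2D$ for the first bound, and a large function of $D$ for the second.

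Start from the identity map. Suppose $n>M$ values are currently in use. Merge the indices assigned to each value, obtaining $n$ weighted vectors $(p_i,y_i)$. Let $m=\lfloor n/(D\log n)^4\rfloor$. We claim that some number $\nu\ge1$ of values can be eliminated with error at most $3\nu\epsilon(m)/n$.

If some $p_i\le n^{-4}$, move it to any other value; this suffices because $\epsilon(m)\ge n^{-3}$. Otherwise at least $n/2$ weights lie in $[n^{-4},2/n]$. At least $n/(10\log n)$ of them lie in a range $[p,2p]$ with $p\le2/n$.

Divide these weights by $p$ and apply Proposition III.7 repeatedly to unused items. This yields $\Lambda\ge n/(20g\log n)$ relations on disjoint sets. List the effects of the moves of relation $s$, with repetitions and in the original scale, as $x_{s,1},\dots,x_{s,\ell_s}$. Their mean $\bar x_s$ has norm at most $2\epsilon(m)/n$. If some $\ell_s=1$, perform that move. So assume $2\le\ell_s\le m$ for all $s$.

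Define a map on the product of cyclic groups $\prod_s\mathbb Z_{\ell_s}$ by
$$\Psi(u)=\sum_s\sum_{t=1}^{u_s}(x_{s,t}-\bar x_s).$$
It is well defined because each full inner sum vanishes. Since $\|\Psi\|\le2n^2$, its image is covered by at most $(5n^6)^D$ cubes of side $n^{-4}$.

Let $T_s$ be the matrix indexed by $\mathbb Z_{\ell_s}$ with $1$ at $(u,u)$, $-1$ at $(u,u+1)$, and zeros elsewhere. Its rank is $\ell_s-1$. The Kronecker product $T=\bigotimes_sT_s$ therefore has rank at most $e^{-\Lambda/m}\prod_s\ell_s$.

Since $\Lambda/m=\Omega(D^3\log^2n)$, some cube contains $\Psi(u)$ for more than $\operatorname{rank}T$ indices $u$. The corresponding principal submatrix of $T$ is singular and has unit diagonal. It thus has a nonzero off-diagonal entry. This gives $u\ne u'$ with
$$\|\Psi(u')-\Psi(u)\|\le n^{-4},\qquad u'_s-u_s\in\{0,1\}\ \text{ for all }s.$$

For each of the $\nu$ indices with $u_s'\ne u_s$, perform move number $u_s+1$ of relation $s$, taking $0\le u_s<\ell_s$. These moves involve disjoint pairs and eliminate $\nu$ values. Their total effect has norm at most $n^{-4}+2\nu\epsilon(m)/n$. The claim follows.

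Repeat until at most $M$ values remain. The steps that start with $2^jM<n\le2^{j+1}M$ eliminate at most $2^{j+1}M$ values in total. Their combined error is at most six times the largest $\epsilon(m)$ in that range. Summing over $j\ge0$ gives both bounds. In the second, the strict inequality $27^{-D-1}<\gamma$ absorbs the logarithmic factors. ∎

**Theorem III.9.** *Let $a=0$, $b\ge1$ and $M\ge2$. Then*
$$e_N(M)\le N^2(Cb\log M)^CM^{-5/2}\qquad\text{and}\qquad e_N(M)\le C_bN^2M^{-5/2-27^{-b-2}}.$$

*Proof.* Use backward merging. At each $(k,x)$, apply Lemma III.8 to the conditional probabilities of the histories and the vectors $y_h/N$. The error is at most $N\,\mathbb P(x_k=x)$ times the bound in that lemma. Sum over states and stages, and apply Lemma III.2. ∎

## IV. Examples that limit the order of convergence

### A. Expectation constraints

For $1\le l<b$, let $h_l=2^{\min(l-1,\,b-1-l)}$. Put
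$$H=\sum_{l<b}h_l,\qquad h_b=H+1.$$
Summing the geometric series gives $H\ge2^{(b+1)/2}-2$, and hence $4H+2\ge2^{b/2}$.

**Theorem IV.1.** *Let $a=0$, $b\ge1$, $N\ge3$ and $M\ge1$. Then*
$$e_N(M)\ge c_bN\,M^{-5/2-3/(4H+2)}.$$
*The example has at most $C_bM$ states and controls.*

For $b=1,2,3,4$, the order of convergence is therefore at most $4$, $3$, $14/5$ and $8/3$, respectively.

*Proof.* Let $q$ be the least integer with $n:=q^{2H+1}\ge2M$, so that $n\le C_bM$. Define
$$L_l=q^{h_l},\qquad P_l=L_1\cdots L_l,\qquad \eta_l=\frac1{16^l\,nq\,P_l},$$
with $P_0=1$. Then $P_b=n$. Each $h_l$ is at most one plus the sum of its predecessors, and the sequence $h_1,\dots,h_{b-1}$ is symmetric. Therefore
$$L_l\le qP_{l-1}\quad(l\le b),\qquad P_lL_l\le q^{H+1}\quad(l<b).\tag{3}$$
Together with $\eta_lL_l=\eta_{l-1}/16$, this gives
$$n\eta_lL_l^2\le\frac1{16},\qquad \sum_{s>l}\eta_sL_s\le\frac{\eta_l}{15}.\tag{4}$$

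For each of the $n$ strings $i\in\prod_l\{0,\dots,L_l-1\}$, put
$$p_i=\exp\Big(\sum_s\eta_si_s\Big)\in[1,2],\qquad y_i^l=\exp\Big(-\sum_{s<l}\eta_si_s\Big)\frac{1-e^{-\eta_li_l}}{\eta_lL_l}\in[0,1].$$

The MDP first moves to state $i$ with probability $p_i/Z$, where $Z=\sum p_i\le2n$. It then moves to one common state. These two stages are free. At the common state, the controller chooses a string $j$. In each of the remaining $N-2$ stages, it pays
$$d^l=y_j^l,\qquad c=1-\frac1b\sum_ly_j^l.$$

A policy is a map $j=\sigma(i)$, and its width is the number of values of $\sigma$. Let $r$ be the risk vector of the identity map. Every policy has $J^\sigma+\frac1b\sum_lR^{\sigma,l}=N-2$, so the identity is optimal for $r$. The same equation shows that $R^\sigma\le r+\epsilon\mathbf1$ and $J^\sigma\le V(r)+\epsilon$ imply
$$\|R^\sigma-r\|\le2b\epsilon.\tag{5}$$

Suppose $\sigma$ takes at most $M\le n/2$ values. Let $l$ be the first position in which some string $i$ differs from $\sigma(i)$. We show that constraint $l$ detects this.

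For any $i$, put $u_i=\sigma(i)_l-i_l$ and $\chi_i=\sum_{s>l}\eta_si_s$. All earlier positions are preserved, so
$$L_lp_i(y^l_{\sigma(i)}-y_i^l)=e^{\chi_i}\frac{1-e^{-\eta_lu_i}}{\eta_l}=u_i-\phi_i,$$
where
$$\phi_i=e^{\chi_i}\frac{e^{-\eta_lu_i}-1+\eta_lu_i}{\eta_l}-(e^{\chi_i}-1)u_i.$$
By (4) and Taylor's theorem, the first term lies between $0.45\,\eta_lu_i^2$ and $0.55\,\eta_lu_i^2$. Since $u_i$ is an integer, the second has absolute value at most $0.1\,\eta_lu_i^2$. Hence
$$\eta_lu_i^2/4\le\phi_i\le\eta_lu_i^2.$$

Now $\sum u_i$ is an integer, while $0\le\sum\phi_i\le1/16$ by (4). If $\nu$ strings have $u_i\ne0$, it follows that
$$\frac{|R^{\sigma,l}-r^l|}{N-2}\ge\frac{\sum_i\phi_i}{ZL_l}\ge\frac{\nu\eta_l}{8nL_l}.$$

If $l<b$, use $\nu\ge1$ and (3). If $l=b$, then $\nu$ counts all strings moved by $\sigma$, so $\nu\ge n/2$. In both cases the right side is at least
$$16^{-b-1}n^{-2}q^{-H-2}=16^{-b-1}n^{-5/2-3/(4H+2)}.$$
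The theorem follows from (5) and Lemma III.2. ∎

### B. Risk-averse constraints

Theorem III.9 relies on cancellation between histories. A risk-averse measure charges for the spread of the errors, so they no longer cancel.

**Theorem IV.2.** *Let $a\ge1$, $b\ge0$, $N\ge6$ and $M\ge N^{2a}$. There is $c_\rho>0$, depending only on $\rho^1,\dots,\rho^a$, such that*
$$c_\rho N^2M^{-1/a}\le e_N(M)\le N^2\big(6M^{-1/a}+3(b+1)/M\big).$$

*Proof.* The upper bound is Proposition III.3. For the lower bound, set the expectation constraints and their thresholds to zero. Let
$$T=\lfloor(N-1)/5\rfloor,\qquad n=\lceil24M^{1/a}/T\rceil.$$
The state records the stage, and unspecified costs are zero. The MDP has three phases.

1. Draw $X$ uniformly from $\{1,\dots,T\}^a$. Pay $d=X/T$ for $T$ stages, then enter a common state, hub 0.
2. For $t=1,\dots,T$, move from hub $t-1$ to a state $\xi_t$, drawn independently and uniformly from $\{0,1/n,\dots,(n-1)/n\}^a$. Pay $d=\xi_t$ and move to hub $t$.
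3. At hub $T$, choose $v\in(n^{-1}\mathbb Z\cap[0,2T])^a$. For $2T$ stages, pay $d=\mathbf1-v/(2T)$ and $c=\sum_lv^l/(2aT)$.

Write $A_t=X+\xi_1+\dots+\xi_t$ and take $r=2T\mathbf1$. The choice $v=A_T$ makes each constraint cost total exactly $2T$. Thus $V(r)\le\frac1a\sum_l\mathbb EA_T^l$.

Consider a policy of width at most $M$ with error at most $\epsilon$. Let $Y_k\in\mathbb R^a$ be the constraint cost paid before stage $k$ plus the risk-to-go. Then $Y_k^l$ is the conditional risk of $Y^l_{k+1}$, and $Y_N=A_T+2T\mathbf1-v$. Lemma II.2 and telescoping give
$$\Sigma:=\sum_k\mathbb E\|Y_{k+1}-Y_k\|\le K\sum_l(Y_0^l-\mathbb EY_N^l)\le2aK\epsilon,\tag{6}$$
where $K=\max_lK_{\rho^l}$.

At hub $t$, this process equals $Y^{(t)}=A_t+R_t$, where the risk-to-go $R_t$ takes at most $M$ values. Suppose $\Sigma\le1/4$, and fix $t\ge1$. By Markov's inequality, the event $E_1=\{\|Y^{(t-1)}-Y_0\|<1\}$ has probability at least $3/4$. Let $E_2=\{\|Y^{(t)}-Y^{(t-1)}\|<1/(2n)\}$.

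On $E_1\cap E_2$, one of the possible values $z$ of $R_t$ satisfies
$$\|A_{t-1}+z-Y_0\|<3,\qquad \|\xi_t+z-R_{t-1}\|<\frac1{2n}.$$
For fixed $z$, the first event has probability at most $(6/T)^a$, because $X$ is uniform. Given the history up to hub $t-1$, the second has probability at most $n^{-a}$. Therefore
$$\mathbb P(E_1\cap E_2)\le M\Big(\frac{6}{Tn}\Big)^a\le\frac14.$$

So $E_2$ fails with probability at least $1/2$, and each round contributes at least $1/(4n)$ to $\Sigma$. In all cases, $\Sigma\ge\frac14\min(1,T/n)$. Since $M^{1/a}\ge N^2$, this is at least an absolute constant times $N^2M^{-1/a}$. Combine this with (6) and Lemma III.2. ∎

## V. Conclusion

For a fixed horizon $N\ge6$, with the same tolerance in cost and constraints, the best instance-dependent threshold grids converge with worst-case order $5/2+2^{-\Theta(b)}$ under $b$ expectation constraints. With $a\ge1$ risk-averse constraints, the order is exactly $1/a$.

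Three questions remain for expectation constraints. The exact order for each $b$ is not determined here, and the values in Theorem IV.1 are natural candidates. The upper and lower bounds also differ by a factor $N$ in their dependence on the horizon. Finally, Theorem III.9 starts from an optimal policy, so finding such grids efficiently is open.
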